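# Separating the costs of the two players in the level method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level method for convex-concave saddle points keeps one cutting-plane model per player, but charges both players for every iteration. We ask whether its cost can be separated as its model is, counting separately the calls for the value and for the two partial subgradients. For Lipschitz problems on compact convex sets, we give a method in which each player's number of subgradient calls obeys the classical estimate for minimizing one function over his own set, whatever the dimension and Lipschitz constant of the opponent. The number of values is of the order of the sum of the two estimates. If one player's function is smooth and strongly convex with condition number $\kappa$, and the other player has $m$ variables, a variant needs $m+\sqrt{m\kappa}$ gradients times one logarithm, against $m\sqrt\kappa$ times logarithms for the classical nested scheme. At polynomially small accuracy, no such separation is possible for two blocks of a jointly convex minimization problem or of a monotone variational inequality, even with randomization.

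**Key words:** saddle points, level methods, partial oracles, lower complexity bounds.

## 0. Introduction

**0.1.** Let $f(x,y)$ be convex in $x\in Q\subset\mathbb R^n$ and concave in $y\in H\subset\mathbb R^m$. To find a saddle point, Lemaréchal, Nemirovskii and Nesterov [LNN 1991] maintain two models,

$$\phi(x)=\max_j\{f(x_j,y_j)+f'_x(x_j,y_j)^T(x-x_j)\},$$
$$\psi(y)=\min_j\{f(x_j,y_j)+f'_y(x_j,y_j)^T(y-y_j)\}.$$

They point out that the gap $\max_H\psi-\min_Q\phi$ is computed by solving one problem for each player. Their efficiency estimate has no such structure. Let $V_x$ and $V_y$ be the products of Lipschitz constant and diameter for the two players, and let $V=V_x+V_y$. Each partial subgradient is computed $O(V^2/\varepsilon^2)$ times, so a player with three variables, or with a small $V_x$, works as long as his opponent.

Our question is: *can each player pay only what he would pay for minimizing one function over his own set?* We write $N_x$, $N_y$, $N_0$ for the numbers of calls for $f'_x$, $f'_y$ and $f$.

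**0.2.** Two approaches are classical. *Joint* methods work on $Q\times H$ and have $N_x=N_y$. Besides the level method, they include cutting-plane methods with $n+m$ calls up to a logarithm [NOR 2010], [JLSW 2020]. *Nested* methods run a cutting-plane method in $y$ and solve a problem in $x$ for each cut [AGGKPS 2023], [Xu 2022]. They keep $N_y$ small, but $N_x$ becomes the product of the two costs. The constrained level method of [LNN 1991], which bisects on one multiplier, also has a product estimate.

The closest recent work known to us is that of Fomin and Gasnikov [FG 2026]. They count the calls separately, and improve the nested scheme for a smooth large block by dispensing with accurate inner solves. Our comparisons are with the nested estimates, which are also their baseline; we have not compared our bounds with their improved ones. For smooth problems, [LRS 2026] decouples the players at a communication cost governed by a cross-coupling constant. No smoothness of the coupling is assumed here.

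**0.3.** Our method fixes a level $v$ in the middle of the interval $[\min\phi,\max\psi]$. Each player chooses a point at which his own model is better for him than $v$. The value $f(x,y)$ is then compared with $v$. It disappoints one of the two players, and only that player calls his oracle.

For $\varepsilon\le\min\{V_x,V_y\}$, we obtain a pair with duality gap at most $\varepsilon$ using

$$N_x\le C_x:=\min\{300\,(V_x/\varepsilon)^2,\ 21\,n\ln(8V_x/\varepsilon)\},\qquad N_y\le C_y,\qquad N_0\le2(C_x+C_y),\tag{0.1}$$

where $C_y$ is defined in the same way from $m$ and $V_y$. Up to constants, the two terms of $C_x$ are the estimates of the level method and of the centre of gravity method for one convex function on $Q$. For that problem they are optimal in high and in fixed dimension, respectively [NYu 1983].

The argument has two parts. While $v$ is fixed, every call made by a player cuts deeply into his own level set, and the opponent's calls leave this set unchanged. When $v$ changes, convexity allows the set to expand only by a bounded factor in each direction, so the search need not start again.

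**0.4.** The remaining sections treat two further questions.

**A. A smooth player** (Section 3). Suppose that every $f(\cdot,y)$ has an $M$-Lipschitz gradient, and put $\Lambda=\ln(8V/\varepsilon)$. We keep $N_y=O(m\Lambda)$ and obtain

$$N_x=O\Big(m\Lambda+\sqrt{m\Lambda\,MD_x^2/\varepsilon}\Big),$$

where $D_x$ is the diameter of $Q$. If every $f(\cdot,y)$ is also $\mu$-strongly convex and $\kappa=M/\mu$, then

$$N_x=O\big((m+\sqrt{m\kappa})\,\Lambda\big).$$

In both cases $N_0=O(N_x+m\Lambda)$. The nested scheme multiplies $\sqrt{MD_x^2/\varepsilon}$ or $\sqrt\kappa$ by $m$, rather than by $\sqrt m$.

**B. Two cooperating players** (Section 4). The separation fails if $f$ is jointly convex and both blocks minimize it. For $4\le n\le m$ and an accuracy polynomially small in $m$, every randomized method needs more than $m/4$ calls for $f'_x$ or more than $nm/8$ calls in all. The same holds for monotone variational inequalities.

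For example, let $n\approx\sqrt m$. Up to logarithms, a saddle point costs $\sqrt m$ calls for $f'_x$ and $m$ calls in all. Minimization costs order $m$ calls for $f'_x$ or order $m^{3/2}$ in all. A different advantage of saddle points over variational inequalities, for quadratic problems, was found in [SA 2025].

Several ingredients are borrowed. The models, the output rule and the projection argument come from [LNN 1991]. Letting a function value decide which subgradient to compute goes back to Polyak's method for constrained problems [Po. 1967]. The volume argument at a fixed level is that of [Lv. 1965], [Nw. 1965], and the accelerated step is Lan's [La. 2015].

All estimates count oracle calls, not auxiliary computations. Since many values can replace a subgradient, we do not claim that $N_x$ is minimal when $N_0$ is much larger.

**Main notations.** The Euclidean norm is $|\cdot|$, and $\pi(x,X)$ is the projection of $x$ onto a closed convex set $X$.

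## 1. Problems

Throughout, $Q\subset\mathbb R^n$ and $H\subset\mathbb R^m$ are compact convex sets with nonempty interiors (otherwise pass to their affine hulls). Their diameters are $D_x$ and $D_y$.

**(Sad)** *find a saddle point of $f$ on $Q\times H$*

**Data:** $f$ is convex and $L_x$-Lipschitz in $x$, and concave and $L_y$-Lipschitz in $y$. We put $V_x=L_xD_x$, $V_y=L_yD_y$ and $V=V_x+V_y$.

**Oracles:** three separate ones. At $(x,y)\in Q\times H$ they return, respectively, $f(x,y)$, a subgradient $f'_x(x,y)$ of $f(\cdot,y)$, and a supergradient $f'_y(x,y)$ of $f(x,\cdot)$. The last two have norms at most $L_x$ and $L_y$.

**Accuracy measure:** $\varepsilon(x,y)=\max_Hf(x,\cdot)-\min_Qf(\cdot,y)$.

**(Min)** *minimize $f$ on $Q\times H$*

**Data:** $f$ is jointly convex, with $L_x,L_y,V$ as above.

**Oracles:** one for $f$, and one for each block of a joint subgradient $(f'_x,f'_y)$.

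**Accuracy measure:** $f(x,y)-\min_{Q\times H}f$.

**(Var)** *solve the variational inequality of $F=(F_x,F_y)$ on $Q\times H$*

**Data:** $F$ is monotone, with $|F_x|\le L_x$ and $|F_y|\le L_y$.

**Oracles:** one for each block of $F$.

**Accuracy measure:** $\sup\{F(z')^T(z-z')\mid z'\in Q\times H\}$ at $z=(x,y)$.

In Sections 2 and 3 we assume $0<\varepsilon\le\min\{V_x,V_y\}$ and write $\Lambda=\ln(8V/\varepsilon)$.

## 2. A Method for (Sad)

### 2.1. Notation

**Cuts:** an $x$-cut is a continuous convex function $a_j$, together with a point $y_j\in H$, such that $a_j\le f(\cdot,y_j)$ on $Q$. A $y$-cut is a continuous concave function $b_k$, together with $x_k\in Q$, such that $b_k\ge f(x_k,\cdot)$ on $H$. The two lists may come from different points. No cut is ever discarded.

**Models:** $\phi=\max_ja_j$ and $\psi=\min_kb_k$.

**Models' best values:** $l=\min_Q\phi$ and $u=\max_H\psi$. As cuts are added, $l$ does not decrease and $u$ does not increase.

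**Best point:** the minimax theorem gives convex weights $t_j$ and $s_k$ with
$$\min_Q\sum_jt_ja_j=l,\qquad\max_H\sum_ks_kb_k=u.$$
Set $\hat x=\sum_ks_kx_k$ and $\hat y=\sum_jt_jy_j$.

**Remark 2.1.1.** We have $0\le\varepsilon(\hat x,\hat y)\le u-l$.

□ For $x\in Q$, concavity in $y$ gives
$$f(x,\hat y)\ge\sum_jt_jf(x,y_j)\ge\sum_jt_ja_j(x)\ge l.$$
In the same way $f(\hat x,y)\le u$ for $y\in H$. ■

**Remark 2.1.2.** Let $X^1\supset\dots\supset X^k$ be nonempty compact convex sets, $z^1\in X^1$, and $z^{r+1}=\pi(z^r,X^{r+1})$. Then

$$\sum_{r<k}|z^{r+1}-z^r|^2\le(\operatorname{diam}X^1)^2.\tag{2.1}$$

□ For $p\in X^k$ we have $|z^{r+1}-p|^2\le|z^r-p|^2-|z^{r+1}-z^r|^2$. Sum over $r$. ■

### 2.2. Split Level Method (SLM)

**A. Description of SLM**

**Parameters:** $\varepsilon$, $V_x$, $V_y$, and for each player one of the rules (P), (G) below.

**Initialization:** call the three oracles at any point of $Q\times H$. Each player takes the resulting linearization as his first cut.

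**Stage:** if $u-l\le\varepsilon$, stop and return $(\hat x,\hat y)$. Otherwise fix
$$\Delta=u-l,\qquad v=(l+u)/2,\qquad\delta=\Delta/8.$$
Repeat the following step as long as

$$l<v-2\delta\quad\text{and}\quad u>v+2\delta,\tag{2.2}$$

and then begin a new stage.

**Step:**

1) Form the level sets
$$X=\{x\in Q\mid\phi(x)\le v-\delta\},\qquad Y=\{y\in H\mid\psi(y)\ge v+\delta\}.$$
By (2.2) they have nonempty interiors. Each player moves to

&emsp;(P) the projection of his previous point onto his level set, or

&emsp;(G) the centre of gravity of his level set.

2) Compute $f(x,y)$ at the resulting pair. The $x$-player *loses* if $f(x,y)\ge v$. Otherwise the $y$-player loses.

3) Only the loser adds a cut. For the $x$-player it is
$$\begin{cases}f(x,y)+f'_x(x,y)^T(\cdot-x)&\text{if }\delta<V_x,\\ \text{the constant }f(x,y)-V_x&\text{if }\delta\ge V_x.\end{cases}$$
For the $y$-player it is $f(x,y)+f'_y(x,y)^T(\cdot-y)$ if $\delta<V_y$, and the constant $f(x,y)+V_y$ otherwise. A constant cut requires no subgradient call.

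4) Update $l$ and $u$.

**B. Efficiency estimate**

**Theorem 1.** *SLM stops with $\varepsilon(\hat x,\hat y)\le\varepsilon$ after $S\le3.5\Lambda$ stages. Whichever rule the opponent uses,*

$$N_x\le300\,(V_x/\varepsilon)^2\quad\text{under (P)},\qquad N_x\le21\,n\ln(8V_x/\varepsilon)\quad\text{under (G)}.$$

*The same bounds hold for $N_y$, with $m,V_y$ in place of $n,V_x$. Moreover, $N_0\le N_x+N_y+S$.*

If each player takes the rule with the smaller bound, we get (0.1), because $S\le C_x+C_y$.

**Proof.** The counts below apply to every finite initial part of the process, so they also prove termination. The accuracy of the output follows from Remark 2.1.1.

**B.1.** After initialization, $u-l\le V$. A stage starts with $[l,u]=[v-4\delta,v+4\delta]$. When (2.2) fails, $u-l\le6\delta$. Hence successive stages satisfy

$$\Delta_{\rm next}\le\tfrac34\Delta,\qquad\varepsilon<\Delta\le V.\tag{SLM.1}$$

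It follows that $S\le1+\ln(V/\varepsilon)/\ln(4/3)\le3.5\Lambda$.

A constant $x$-cut has value at least $v-V_x\ge v-\delta$, so it ends the stage. The same is true of a constant $y$-cut. Each step computes one value and adds one cut, which gives the bound on $N_0$.

By symmetry, it remains to bound $N_x$. The $x$-player makes calls only in stages with $\delta<V_x$. His model is $L_x$-Lipschitz. Within a stage, a step lost by the opponent changes neither $X$ nor the point $x$.

**B.2. Rule (P).** Let $x^1,\dots,x^k$ be the points of his calls in one stage. They are successive projections onto decreasing sets. The cut made at $x^r$ is at least $v$ at $x^r$ and at most $v-\delta$ at $x^{r+1}$. Thus $|x^{r+1}-x^r|\ge\delta/L_x$, and (2.1) gives

$$k\le1+(V_x/\delta)^2\le2(V_x/\delta)^2=128\,(V_x/\Delta)^2.$$

Summing with (SLM.1) and adding the initial call, we obtain

$$N_x\le1+128\cdot\tfrac{16}7\,(V_x/\varepsilon)^2\le300\,(V_x/\varepsilon)^2.$$

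**B.3. Rule (G).** Number his calls after initialization by $1,\dots,N$, and let $X^r$ be his level set just before call $r$. We use Grünbaum's inequality [Gr. 1960]: a half-space whose boundary passes through the centre of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

Suppose that calls $r$ and $r+1$ belong to the same stage. With $g$ the subgradient obtained at the centre $x^r$, all points of $X^{r+1}$ satisfy $g^T(x-x^r)\le-\delta$. Therefore

$$\operatorname{vol}X^{r+1}\le(1-1/e)\operatorname{vol}X^r.\tag{SLM.2}$$

Next, let $\phi,v,\delta$ be the data just before call $r$, and let $x^\circ$ minimize $\phi$ on $Q$. By (2.2), $\phi(x^\circ)<v-2\delta$. All later levels are at most $v+4\delta$, and all later models are at least $\phi$. Hence $\phi\le v+4\delta$ on $X^{r+1}$. For $x\in X^{r+1}$, convexity gives

$$\phi\big(\tfrac56x^\circ+\tfrac16x\big)\le\tfrac56(v-2\delta)+\tfrac16(v+4\delta)=v-\delta.$$

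So $\tfrac56x^\circ+\tfrac16X^{r+1}\subset X^r$. Even when the two calls belong to different stages, we thus have

$$\operatorname{vol}X^{r+1}\le6^n\operatorname{vol}X^r.\tag{SLM.3}$$

Finally, the Lipschitz property shows that $X^r$ contains $x^\circ+(\delta/V_x)(Q-x^\circ)$. Put $\Lambda_x=\ln(8V_x/\varepsilon)$. Since $\delta>\varepsilon/8$,

$$\operatorname{vol}X^r\ge e^{-n\Lambda_x}\operatorname{vol}Q.\tag{SLM.4}$$

**B.4.** Suppose that $N\ge1$ and that these calls fall into $S'$ stages. Each of these stages has $\varepsilon<\Delta<8V_x$, so
$$S'-1\le\Lambda_x/\ln(4/3)\le3.48\Lambda_x.$$
Relations (SLM.2)–(SLM.4) imply
$$(1-1/e)^{N-S'}\,6^{n(S'-1)}\ge e^{-n\Lambda_x}.$$
Taking logarithms,

$$N\le S'+\frac{n(S'-1)\ln6+n\Lambda_x}{-\ln(1-1/e)}\le1+19.3\,n\Lambda_x.$$

Since $\Lambda_x\ge\ln8$, we get $N_x=N+1\le21n\Lambda_x$. ■

**Remark 2.2.1.** Parts B.2–B.4 use nothing about the opponent except that he adds valid cuts. He may follow any other procedure within the same stages.

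**Remark 2.2.2.** The centre of gravity can be replaced by the centre of the largest inscribed ellipsoid. The volume of this ellipsoid is monotone under inclusion and scales like volume under homotheties. A central cut multiplies it by at most an absolute constant less than 1 [TKE 1988]. Hence B.3 and B.4 apply, and only the constant 21 changes.

**Remark 2.2.3.** Suppose that there is no separate value oracle, and each partial oracle returns the value along with its subgradient. Take all values from the player with the larger bound in (0.1). His number of calls remains of the same order, and the other player's is unchanged.

## 3. A Method for (Sad) with a Smooth Player

### 3.0. Additional assumption

There are constants $0\le\mu\le M$ such that, for all $x,x'\in Q$ and $y\in H$,

$$\frac\mu2|x'-x|^2\le f(x',y)-f(x,y)-f'_x(x,y)^T(x'-x)\le\frac M2|x'-x|^2.\tag{3.1}$$

Nothing further is assumed about the dependence on $y$.

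### 3.1. Accelerated Split Level Method (ASLM)

**A. Description of ASLM**

**Parameters:** $\varepsilon$, $V_y$, $\mu$, and a rule (P) or (G) for the $y$-player. The constant $M$ is not needed.

The stages, the test deciding who loses, and the behaviour of the $y$-player are as in SLM. Every $x$-cut, including the initial one, now has the form

$$f(w,y)+f'_x(w,y)^T(\cdot-w)+\frac\mu2|\cdot-w|^2.\tag{3.2}$$

The $x$-player keeps the point $x$ submitted to the test, an auxiliary point $z\in X$, and a counter $k$.

**Start of a stage:** choose any $z\in X$.

**Start of a run:** a *run* starts at the first step of each stage, and after each loss of the $y$-player that does not end the stage. Set $x=z$ and $k=0$, keeping $z$ and all cuts.

**When the $x$-player loses:**

1) Increase $k$ by one. Set $\alpha=2/(k+1)$ and $w=(1-\alpha)x+\alpha z$.

2) Compute $f(w,y)$ and $f'_x(w,y)$, add the cut (3.2), and update $l$ and $X$.

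3) If the stage continues, replace $z$ and $x$ by
$$z^+=\pi(z,X),\qquad x^+=(1-\alpha)x+\alpha z^+.$$

**B. Efficiency estimate**

**Theorem 2.** *Under (3.1), ASLM stops with $\varepsilon(\hat x,\hat y)\le\varepsilon$. The numbers $S$ and $N_y$ satisfy the bounds of Theorem 1. With $P=N_y+S$, we have $N_0\le2N_x+P$ and*

$$N_x\le P+8\sqrt{P\,MD_x^2/\varepsilon}.$$

*If $\mu>0$ and $\kappa=M/\mu$, then also*

$$N_x\le P+\sqrt{48\,\kappa PS}.$$

*In particular, if the $y$-player uses (G), then $N_y\le21m\Lambda$ and*

$$N_x\le25m\Lambda+40\sqrt{m\Lambda\,MD_x^2/\varepsilon},$$

*and for $\mu>0$,*

$$N_x\le\big(25m+65\sqrt{m\kappa}\big)\Lambda.$$

**Proof.**

**B.1.** The cuts (3.2) are valid by (3.1), and the initial gap is still at most $V$. Thus (SLM.1) holds, and Remark 2.2.1 gives the bound on $N_y$. A loss of the $x$-player costs two values and a loss of the $y$-player costs one. This gives the bound on $N_0$.

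A run that is not the first of its stage follows a supergradient call, since a constant cut ends the stage. Hence there are at most $P-1$ runs in all.

**B.2.** Fix a run. The point $y$ is constant during it. Let $x^k,z^k$ be the points after $k$ completed updates, and put
$$e_k=f(x^k,y)-(v-\delta),\qquad d_k=|z^k-z^{k-1}|.$$
Let $w$ and $g=f'_x(w,y)$ belong to the $k$-th update. Convexity and the inclusion $z^k\in X$ give

$$f(w,y)+g^T(x^{k-1}-w)\le f(x^{k-1},y),\qquad f(w,y)+g^T(z^k-w)\le v-\delta.$$

Combine these inequalities with weights $1-\alpha$ and $\alpha$. Since $x^k-w=\alpha(z^k-z^{k-1})$, the upper bound in (3.1) yields

$$e_k\le(1-\alpha)e_{k-1}+\frac M2\alpha^2d_k^2.$$

Multiplying by $k(k+1)$, we get $k(k+1)e_k\le(k-1)k\,e_{k-1}+2Md_k^2$. Therefore

$$k(k+1)\,e_k\le2M\sum_{j\le k}d_j^2.\tag{ASLM.1}$$

**B.3.** Let $T$ be the number of gradient calls in the run. If $T\ge2$, the last call follows a loss at $x^{T-1}$, so $e_{T-1}\ge\delta$. By (ASLM.1), for every $T\ge0$,

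$$(T-1)_+^2\le\frac{2M}\delta\sum_{j\le T-1}d_j^2.$$

The point $z$ is not reset between the runs of a stage. Throughout the stage it moves only by projections onto decreasing nonempty sets. Let $R$ be the diameter of $X$ at the start of the stage. Then (2.1) gives

$$\sum_{\text{runs of the stage}}(T-1)_+^2\le\frac{2MR^2}\delta.\tag{ASLM.2}$$

**B.4.** We have $N_x=1+\sum T$, the sum being over at most $P-1$ runs. The Cauchy–Schwarz inequality and (ASLM.2) imply

$$N_x\le P+\Big(2MP\sum_{\text{stages}}R^2/\delta\Big)^{1/2}.$$

In all cases $R\le D_x$, and $\sum1/\delta\le32/\varepsilon$ by (SLM.1). This proves the first bound on $N_x$.

If $\mu>0$, the model $\phi$ is $\mu$-strongly convex. At the start of a stage its minimum on $Q$ is $v-4\delta$. Hence $X$ lies within distance $\sqrt{6\delta/\mu}$ of the minimizer, and $R^2/\delta\le24/\mu$. This proves the second bound.

Under (G), substitute $P\le25m\Lambda$ and $S\le3.5\Lambda$. ■

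**Remark 3.1.1.** To minimize $\max_{i\le m}g_i$, where the $g_i$ are convex with $M$-Lipschitz gradients, take $f=\sum_iy_ig_i$ on the simplex. A call for $f'_x$ is then the gradient of one convex combination. Up to logarithms, ASLM needs $m+\sqrt{mMD_x^2/\varepsilon}$ such calls. The accelerated minimax scheme of [Ne. 2004] uses $m$ gradients in each of its $O(\sqrt{MD_x^2/\varepsilon})$ iterations. The gain is relevant when the gradient of a combination costs about as much as one gradient.

**Remark 3.1.2.** For $\kappa\le m$, the total number of calls is $O(m\Lambda)$, the order of the centre of gravity estimate for the $y$-player alone. We do not know whether the term $\sqrt{m\kappa}$ can be reduced for larger $\kappa$.

## 4. A Lower Bound for (Min) and (Var)

### 4.1. Notation

**Sets:** $Q$ is the unit ball of $\mathbb R^n$, and $H=[-1,1]^m$.

**Objective:** for vectors $a_1,\dots,a_m\in Q$, called *rows*, let

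$$f(x,y)=\max_{i\le m}\,(y_i+a_i^Tx)-\frac1m\sum_{i\le m}y_i.\tag{4.1}$$

**Oracles:** let $j$ be the smallest index attaining the maximum. Then $f'_x=a_j$ and $f'_y=e_j-\frac1m(1,\dots,1)^T$, where $e_j$ is the $j$-th coordinate vector. Thus we may take $L_x=L_y=1$ and $V=2+2\sqrt m$.

**Remark 4.1.1.** Put $\bar a=\frac1m\sum_ia_i$. If $(x,y)$ solves (Min) within $\varepsilon$, and $x$ lies on a line $\mathbb Rp$ with $|p|=1$, then

$$\operatorname{dist}(\bar a,\mathbb Rp)\le\sqrt{2\varepsilon}.\tag{4.2}$$

□ A maximum is at least an average, so $f(x,y)\ge\bar a^Tx$. Equality holds when $y_i=-a_i^Tx$ for all $i$. Hence $\min f=-|\bar a|$, and
$$|\bar a|-|\bar a^Tp|\le|\bar a|+\bar a^Tx\le\varepsilon.$$
Multiply by $|\bar a|+|\bar a^Tp|\le2$. ■

### 4.2. Lower estimate

**Theorem 3.** *Let $4\le n\le m$. Consider a randomized method that always makes at most $nm/8$ oracle calls, of which at most $m/4$ are for the $x$-block. There is a function (4.1) for which it solves (Min) within $(7m)^{-12}$ with probability at most $1/3$. The same holds for (Var), with $F=(f'_x,f'_y)$ and accuracy $(7m)^{-25}$.*

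In contrast, SLM with rule (G) solves every problem (Sad) on these sets, with $L_x=L_y=1$, to either accuracy with $N_x=O(n\ln m)$ and $O(m\ln m)$ calls in all. This is within the budget of Theorem 3 whenever $C\ln m\le n\le m/(C\ln m)$, for a suitable absolute constant $C$.

**Proof.**

1) Draw the rows independently and uniformly from $Q$. It suffices to bound the probability of success of a deterministic method.

We make the oracles more informative. Every call at $(x,y)$ returns the index $j$ and the number $t=y_j+a_j^Tx$. A call for the $x$-block then also reveals $a_j$. These data determine the original answers.

2) We show by induction that, given the answers so far, the rows are independent and $a_i$ is uniform on a convex set $K_i\subset Q$. Let $d_i$ be the dimension of $K_i$, and let $|K_i|$ be its $d_i$-dimensional volume, a point having volume 1. The unit ball has volume less than 6 in every dimension, so $|K_i|\le6$. Put $\Phi=\prod_i|K_i|$.

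The answer $(j,t)$ imposes one condition on each row:
$$y_j+a_j^Tx=t,\qquad y_i+a_i^Tx<t\ \ (i<j),\qquad y_i+a_i^Tx\le t\ \ (i>j).$$
The conditional distribution therefore keeps its product form. Almost surely, no $d_i$ with $i\ne j$ changes, and $d_j$ falls by at most one. Let $\Phi'$ be the new product of volumes. For each $j$ there are two cases.

- If $a^Tx$ is constant for $a\in K_j$, the index $j$ has only one possible answer. Its probability is $\Phi'/\Phi$, so it contributes at most 1 to $\mathbb E[\Phi/\Phi']$.
- Otherwise, the answers with index $j$ correspond to parallel sections of $K_j$. Parametrize these by signed distance in the affine hull of $K_j$; the parameter ranges over an interval of length at most 2. By Fubini's theorem the answer has density $\Phi'/\Phi$ in this parameter. The contribution to $\mathbb E[\Phi/\Phi']$ is at most 2.

Hence $\mathbb E[\Phi/\Phi']\le2m$. Revealing $a_j$ replaces $K_j$ by a point, which preserves the product form and divides the product of volumes by at most 6. So for every call, conditionally on the past,

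$$\mathbb E[\Phi_{\rm before}/\Phi_{\rm after}]\le12m.\tag{4.3}$$

3) The unit ball contains a cube of side $n^{-1/2}$, so initially $\Phi\ge n^{-nm/2}$. By (4.3) and Markov's inequality, with probability at least $5/6$ the final value satisfies

$$\Phi\ge\tfrac16\,n^{-nm/2}(12m)^{-nm/8}.\tag{4.4}$$

Fix a sequence of answers for which (4.4) holds. At most $m/4$ rows have been revealed. Among the others, at most $(nm/8)/(n/2)=m/4$ have lost more than $n/2$ dimensions. Thus at least $m/2$ rows have $d_i\ge n/2$.

The product of the volumes of these rows is at least
$$q=6^{-m-1}n^{-nm/2}(12m)^{-nm/8}<1.$$
Using $n\le m$, we find that one of them satisfies

$$d_i\ge n/2,\qquad|K_i|\ge q^{2/m}\ge6^{-3}(12m^5)^{-n/4}.\tag{4.5}$$

4) The answers determine the output, and hence a line $\mathbb Rp$ containing its $x$-part. Condition also on all rows other than $a_i$. By (4.2), success with $\varepsilon=(7m)^{-12}$ requires $a_i$ to lie within distance $\rho=m\sqrt{2\varepsilon}$ of a fixed line parallel to $p$.

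Choose orthonormal coordinates in the affine hull of $K_i$, with $d_i-1$ axes orthogonal to $p$. On the successful part of $K_i$, each of these $d_i-1$ coordinates ranges over an interval of length at most $2\rho$. The remaining coordinate ranges over an interval of length at most 2. Since $2\rho<1$ and $d_i-1\ge n/4$, the volume of this part is at most $2(2\rho)^{n/4}$.

By (4.5), the conditional probability of success is at most

$$432\,(24\rho m^5)^{n/4}=432\,\big(24\sqrt2\cdot7^{-6}\big)^{n/4}<\tfrac16.$$

Adding the probability that (4.4) fails proves the statement for (Min).

5) For (Var), let $z^*$ minimize $f$, and let $\eta=f(z)-f(z^*)$ be the error of the output $z$. Put $\tau=\eta/(2V)\le1/2$ and $z'=z+\tau(z^*-z)$. Then

$$F(z')^T(z-z')=\frac\tau{1-\tau}F(z')^T(z'-z^*)\ge\tau\,\big(f(z')-f(z^*)\big)\ge\tau(\eta-\tau V)=\frac{\eta^2}{4V}.$$

For $m\ge4$ we have $4V\le7m$. Accuracy $(7m)^{-25}$ in (Var) therefore implies $\eta\le(7m)^{-12}$, and the statement for (Min) applies. ■
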